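\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm,mathrsfs,enumitem,cite}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Transient Stability at Arbitrary Constant Device Speeds: A Sharp Logarithmic Bound for Strict Krasovskii-Type Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A local delta dissipativity (LDD) certificate remains valid when each device of a power system is sped up or slowed down by its own constant factor. The region of attraction obtained from its storage function, however, can shrink like $\kappa^{-1/2}$, where $\kappa$ is the ratio of the largest speed to the smallest. We ask whether this loss is real. It is not when the devices satisfy the strict Krasovskii-type matrix inequality used to compute LDD certificates. Let $\rho$ measure the initial mismatch, and let $K$ bound the device Jacobians relative to their dissipation margins. If each local region contains an explicit ball of radius proportional to $\rho$, then the nonlinear structure-preserving system converges to an equilibrium and never moves farther from its initial point than $(1.4+\frac{1}{2\pi}\ln(K+6))\rho$, in the norm defined by the margins. This holds for all constant speeds and any number of buses. The coefficient $1/(2\pi)$ is optimal. The resulting test needs no equilibrium and no critical level, and the buses share only two scalars. In contrast, under the LDD inequality alone, even with quadratic bounds, the loss is real: cascades of one fixed smooth device amplify a fixed disturbance by a factor of order at least $\kappa^{1/2-\varepsilon}$.
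\end{abstract}

\section{Introduction}
\subsection{Motivation and Literature Review}
\IEEEPARstart{C}{onverters}, machines, and slow regulators share one grid while acting on time scales that range from milliseconds to minutes. A compositional stability certificate is most useful if its guarantee survives this spread.

Yang \emph{et al.}\ \cite{partI} introduced local delta dissipativity (LDD), a regional version of delta dissipativity \cite{schweidel} and Krasovskii passivity \cite{kawano}. Each device satisfies a dissipation inequality in the time derivatives of its port variables, and one coupling inequality combines the devices. Neither inequality refers to an equilibrium. The certificates are computed from a Krasovskii-type matrix inequality \cite{partII}. Later work has added passivity indices and passivation \cite{iodp}, as well as dynamic supply rates \cite{portshaping}.

These certificates do not see how fast a device is. If the vector field of device $i$ is multiplied by $\mu_i>0$, its supply rate and region remain valid, and its storage function $S_i$ becomes $\mu_iS_i$. The transient stability test of \cite[Theorem 4]{partI} is not invariant in this way. It compares the initial value of $\sum_i\mu_iS_i$ with the least value on the boundary of the certified region. The fastest device can dominate the former and the slowest can determine the latter. The admissible disturbance then decreases like $\kappa^{-1/2}$, where $\kappa=\max\mu_i/\min\mu_i$. This suggests a question: \emph{how far can a certified system travel on its way to equilibrium when its devices run at arbitrary speeds?} The answer matters because the certificate is local, and says nothing about a trajectory that has left its region.

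Stability for all time constants is the subject of D-stability and multiparameter singular perturbations \cite{khalilkokotovic,abed,casasanta}. The usual tool is a Lyapunov function weighted by the time constants, so the overshoot bound depends on them. This is also true of recent nonlinear results such as \cite{firing}. Gradient structure or diagonal dominance can provide a Lyapunov function common to all speeds, but the systems considered here need not have one (Remark \ref{rem:switch}). For \emph{linear} systems, a speed-independent bound is implicit in operator theory. The product of a positive self-adjoint operator and a bounded strictly accretive operator is sectorial \cite{amn}, and a contour integral bounds its semigroup. That argument does not apply to nonlinear devices.

\subsection{Contributions and Novelty}
The answer depends on which form of the certificate is available.
\begin{enumerate}[label=(\roman*)]
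\item \textbf{A speed-independent transient test.} Suppose that the Krasovskii-type matrix inequality holds with a margin, the Jacobians are bounded, and each local region contains an explicit ball. Then the excursion is at most $1.4+\frac1{2\pi}\ln(K+6)$ times the initial mismatch, for all constant speeds (Theorem \ref{th:main}). Here $K$ is the largest of the device-level condition numbers. The existence of the post-disturbance equilibrium is part of the conclusion.
\item \textbf{The sharp constant.} The worst case over this class is $\frac1{2\pi}\ln K+O(1)$, and linear devices attain it (Theorem \ref{th:sharp}). Nonlinearity therefore adds at most an absolute constant to the worst case.
\item \textbf{A separation from general LDD.} If only the LDD inequality is known, with quadratic bounds, then excursions are $O(\sqrt\kappa)$ and the exponent $1/2$ cannot be lowered (Theorem \ref{th:ldd}).
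\end{enumerate}
We know of no earlier nonlinear bound for this class that is uniform in both the speeds and the number of devices.

Several ingredients are classical. Integrating a Jacobian inequality along a segment goes back to Krasovskii and Demidovich; see \cite{verhoek} for dissipative systems. Comparing a signal with its time shifts underlies the multipliers of Zames and Falb \cite{zamesfalb}. The $1/t$ decay in Lemma \ref{lem:traj} is analogous to the smoothing effect for gradient flows \cite{brezis}, and Lemma \ref{lem:peak} is an inequality of Brezis--Gallou\"et type \cite{bg}. The constant is a nonlinear, continuous-time counterpart of Landau's constant for partial sums of bounded power series \cite{landau}.

\subsection{Organization}
Section \ref{sec:model} gives the model and the certificate. Section \ref{sec:est} derives estimates that do not involve the speeds, and Section \ref{sec:main} turns them into a stability test. Section \ref{sec:lower} proves the two lower bounds. Section \ref{sec:ex} gives an example, and Section \ref{sec:end} concludes.

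\emph{Notations}: $|\cdot|$ is the Euclidean norm, $\jj=\sqrt{-1}$, and $a_+=\max\{a,0\}$. The operator $\col$ stacks vectors, and $Df$ is the Jacobian of $f$ with respect to all its arguments. All balls are closed.

\section{Problem Formulation}\label{sec:model}
\subsection{Dynamic and Static Buses}
We use the structure-preserving model of \cite{partI} and attach a constant \emph{speed} $\mu_i>0$ to each dynamic bus:
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x_i&=\mu_if_i(x_i,u_i),\quad y_i=h_i(x_i,u_i), && i\in\mathcal V_1,\\
y_i&=h_i(u_i), && i\in\mathcal V_2,\\
u&=-Cy.
\end{aligned}
\end{equation}
In a power system, $u_i$ and $y_i$ are $DQ$ voltages and currents, and the constant matrix $C$ is determined by the admittance matrix. Our results allow any constant $C$ and any port dimensions.

Put $z_i=\col(x_i,u_i)$ at a dynamic bus and $z_i=u_i$ at a static bus. The maps $f_i$ and $h_i$ are twice continuously differentiable on an open set $\D_i$, which need not be convex. Let $z=(x,u)$ collect all the $z_i$, and define
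\[
\D:=\prod_i\D_i,\qquad g(z):=u+Ch(z),\qquad \G:=\{z\in\D\mid g(z)=0\}.
\]
We write a direction in $z$-space as $\zeta=(\xi,\eta)$, with state part $\xi$ and input part $\eta$.

\subsection{The Certificate}
Each bus has a quadratic supply rate $w_i(\eta_i,\upsilon_i)=\col(\eta_i,\upsilon_i)^\T X_i\col(\eta_i,\upsilon_i)$, where $X_i$ is any symmetric matrix. The positive weights used in \cite{partI} are absorbed into the local data.

\begin{condition}[\textit{Strict matrix inequality}]\label{con:local}
There are constant matrices $P_i\succ0$ and $Q_i\succ0$ such that, for all $z_i\in\D_i$ and all $\zeta_i=\col(\xi_i,\eta_i)$,
\begin{equation}\label{eq:lmi}
2\xi_i^\T P_i\,Df_i(z_i)\zeta_i+2\zeta_i^\T Q_i\zeta_i\le w_i\big(\eta_i,Dh_i(z_i)\zeta_i\big).
\end{equation}
Moreover, $Df_i$ is bounded on $\D_i$. At a static bus, $\zeta_i=\eta_i$ and the first term is absent.
\end{condition}

\begin{condition}[\textit{Coupling}]\label{con:net}
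$\sum_iw_i(\eta_i,\upsilon_i)\le0$ whenever $\eta=-C\upsilon$.
\end{condition}

\begin{remark}[\textit{Relation to computed certificates}]
Condition \ref{con:net} is the coupling condition of \cite{partI}. Inequality \eqref{eq:lmi} is that of \cite[Theorems 1 and 2]{partII} with a margin in every direction, as imposed by the algorithm in that paper. If the coupling inequality is strict, a margin in $\eta_i$ can always be created by adding a small multiple of $|\eta_i|^2$ to $w_i$. Taking $\xi_i=\mu_if_i(z_i)$ shows that bus $i$ is LDD at every speed, with storage function $\mu_if_i^\T P_if_i$.
\end{remark}

We measure distances with the margins:
\[
\ip{\zeta}{\zeta'}:=\sum_i\zeta_i^\T Q_i\zeta_i',\qquad \|\zeta\|^2:=\ip{\zeta}{\zeta}.
\]
Let $B(z,r)$ denote a ball in this norm and $B_i(z_i,r)$ its projection to bus $i$. Then $B(z,r)\subset\D$ if and only if $B_i(z_i,r)\subset\D_i$ for every $i$.

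Define $F_i:=Q_i^{-1}\col(P_if_i,0)$ at dynamic buses and $F_i:=0$ at static buses, so that
\begin{equation}\label{eq:pair}
\ip{\zeta}{F(z)}=\sum_{i\in\mathcal V_1}\xi_i^\T P_if_i(z_i).
\end{equation}
Let $K$ be an upper bound for the induced norm $\|DF(z)\|$ on $\D$. Since $DF$ is block diagonal, $K$ is a maximum of quantities that the devices compute separately.

For an initial point $z^0\in\G$, define
\begin{equation}\label{eq:data}
F^0:=F(z^0),\qquad \rho:=\|F^0\|,\qquad \hat z:=z^0+\tfrac12F^0,\qquad \Gamma:=0.9+\frac{\ln(K+6)}{2\pi}.
\end{equation}
We call $\rho$ the \emph{mismatch}. Finally, set
\begin{equation}\label{eq:lambda}
\lambda:=\begin{cases}
1,&\text{if at every bus either $h_i$ is affine or $w_i(0,\cdot)\le0$},\\
\sqrt{K+1},&\text{otherwise}.
\end{cases}
\end{equation}
The first case includes passivity and finite-gain supply rates. None of the quantities in \eqref{eq:data} and \eqref{eq:lambda} depends on the speeds.

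\subsection{Problem Statement}
We seek a condition on $z^0$, checked bus by bus, under which the solution of \eqref{eq:sys} stays in $\D$ and converges for every choice of speeds. We also seek the worst possible value of $\sup_t\|z(t)-z^0\|/\rho$.

\section{Speed-Independent Estimates}\label{sec:est}
Conditions \ref{con:local} and \ref{con:net} are assumed throughout this section.

\subsection{Monotonicity on the Algebraic Manifold}
\begin{lemma}[\textit{Monotonicity}]\label{lem:mono}
\leavevmode
\begin{enumerate}
\item If $z\in\D$ and $Dg(z)\zeta=0$, then
\begin{equation}\label{eq:tangent}
\ip{\zeta}{DF(z)\zeta}\le-\|\zeta\|^2.
\end{equation}
Moreover, $\partial g/\partial u$ is nonsingular on $\D$.
\item Suppose that $B(z^c,\lambda r)\subset\D$, and that $z$ and $z'$ are joined by a path in $\G\cap B(z^c,r)$. Then
\begin{equation}\label{eq:mono}
\ip{z-z'}{F(z)-F(z')}\le-\|z-z'\|^2,\qquad \|F(z)-F(z')\|\le K\|z-z'\|.
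\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
1) The equation $Dg(z)\zeta=0$ says that $\eta=-C\,Dh(z)\zeta$. Summing \eqref{eq:lmi} and using Condition \ref{con:net} gives \eqref{eq:tangent}. If also $\xi=0$, the left side of \eqref{eq:tangent} vanishes by \eqref{eq:pair}, so $\eta=0$.

2) The Lipschitz bound holds on the whole ball, since the ball is convex.

Consider the first case of \eqref{eq:lambda}. Integrate \eqref{eq:lmi}, with $\zeta_i=z_i-z_i'$, along the segment from $z_i'$ to $z_i$. Either $Dh_i$ is constant or $w_i(\eta_i,\cdot)$ is concave. By Jensen's inequality, the integral of the right side is at most $w_i(u_i-u_i',h_i(z_i)-h_i(z_i'))$. These terms have a nonpositive sum because $z,z'\in\G$. This proves \eqref{eq:mono}.

In the second case, we lift a straight segment in state space to $\G$. Let $p:[0,1]\to\G\cap B(z^c,r)$ be the given path from $z'$ to $z$, and let $\xi^\theta$ be the state part of $p(\theta)-z'$. Consider
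\[
\frac{d\chi}{ds}=\Big(\xi^\theta,\;-\Big(\frac{\partial g}{\partial u}(\chi)\Big)^{-1}\frac{\partial g}{\partial x}(\chi)\,\xi^\theta\Big),\qquad \chi(0)=z'.
\]
Its solution lies in $\G$. Call $\theta$ \emph{good} if the solution exists on $[0,1]$ and $\chi(1)=p(\theta)$. The value $0$ is good. For a good $\theta$, let $\ell$ be the length of $\chi$. The state part of $\chi'$ is constant, so \eqref{eq:pair} and \eqref{eq:tangent} give
\begin{equation}\label{eq:lift}
\ip{p(\theta)-z'}{F(p(\theta))-F(z')}=\int_0^1\ip{\chi'}{DF(\chi)\chi'}\,ds\le-\ell^2\le-\|p(\theta)-z'\|^2.
\end{equation}

Let $m$ be the midpoint of $z'$ and $p(\theta)$, and let $2d$ be their distance. By \eqref{eq:lift} and the Lipschitz bound, $\ell\le2\sqrt K\,d$. Hence every point of $\chi$ is within $\sqrt K\,d$ of $m$. The parallelogram law gives $\|m-z^c\|^2+d^2\le r^2$. By the Cauchy--Schwarz inequality, $\chi$ therefore lies in the compact set $B(z^c,\sqrt{K+1}\,r)\subset\D$.

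It follows from the Arzel\`a--Ascoli theorem that the set of good values is closed. It is also open in $[0,1]$. Indeed, for $\theta'$ near a good $\theta$, the solution exists by continuous dependence. Its endpoint and $p(\theta')$ both lie in $\G$, are near $p(\theta)$, and have the same state part. They coincide by the implicit function theorem. Thus $\theta=1$ is good, and \eqref{eq:lift} proves \eqref{eq:mono}.
\end{proof}

By part 1), \eqref{eq:sys} defines a continuously differentiable vector field on the manifold $\G$. Solutions are unique, and they continue as long as they stay in a compact subset of $\G$.

\subsection{Estimates Along a Trajectory}
Let $T$ be block diagonal, with $T_i=Q_i^{-1}\operatorname{blkdiag}(P_i/\mu_i,0)$ at dynamic buses and $T_i=0$ at static buses. It is self-adjoint and positive semidefinite for $\ip{\cdot}{\cdot}$. Write $\|\zeta\|_T^2:=\ip{\zeta}{T\zeta}$. The system and the aggregate storage function of \cite{partI} become
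\begin{equation}\label{eq:T}
T\dot z=F(z),\quad z\in\G,\qquad S:=\sum_{i\in\mathcal V_1}\mu_if_i^\T P_if_i=\ip{\dot z}{F(z)}=\|\dot z\|_T^2.
\end{equation}
The speeds enter only through $T$.

Call a solution \emph{confined} if it exists for all $t\ge0$ and stays in a ball $B(z^c,r)$ with $B(z^c,\lambda r)\subset\D$. For a confined solution with $\rho>0$, define
\[
v(t):=\frac{2}{\rho}\,\big(z(t)-\hat z\big)\quad(t\ge0),\qquad v(t):=0\quad(t<0).
\]
For any signal, write $\Delta_\tau v(t):=v(t)-v(t-\tau)$.

\begin{lemma}[\textit{Confined solutions}]\label{lem:traj}
A confined solution with $\rho>0$ has the following properties.
\begin{enumerate}
\item The derivative $\dot z$ is integrable, and $z(t)$ converges to an exponentially stable equilibrium $z^*$ with $\|z^*-\hat z\|\le\rho/2$.
\item For every $\tau>0$,
\begin{equation}\label{eq:lag}
\int_\rr\|\Delta_\tau v\|^2dt\le\tau,\qquad \|\Delta_\tau z(t)\|_T^2\le\frac{\tau\rho^2}{2}\quad(t\ge\tau).
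\end{equation}
\item For every $t>0$,
\begin{equation}\label{eq:decay}
2\int_t^\infty\|\dot z\|^2ds\le S(t)\le\Big(1+\frac K\pi\Big)\frac{\rho^2}{t}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
1) By \eqref{eq:tangent} and \eqref{eq:T},
\begin{equation}\label{eq:Sdot}
\dot S=2\ip{\dot z}{DF(z)\dot z}\le-2\|\dot z\|^2\le-2S/\|T\|.
\end{equation}
This gives the first inequality in \eqref{eq:decay} and shows that both of its sides decay exponentially. Hence $\dot z$ is integrable. The limit $z^*$ lies in $\G$ and has $S=0$, so $F(z^*)=0$.

By Lemma \ref{lem:mono}, part 1), $\|\cdot\|_T^2$ is positive definite on the tangent space of $\G$ at $z^*$, and it is a strict Lyapunov function for the linearization. Thus $z^*$ is exponentially stable. Finally, \eqref{eq:mono} gives $\|z^*-z^0\|^2\le\ip{z^*-z^0}{F^0}$, which is equivalent to $\|z^*-\hat z\|\le\rho/2$.

2) Extend $z$ by $z(t)=z^0$ for $t<0$. Let $d(t)=F^0$ for $t\ge0$ and $d(t)=0$ for $t<0$. Then $T\dot z=F(z)-F^0+d$ for $t\ne0$, and $\rho v=2(z-z^0)-d$. By \eqref{eq:mono}, for $t\notin\{0,\tau\}$,
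\[
\frac12\frac{d}{dt}\|\Delta_\tau z\|_T^2\le-\|\Delta_\tau z\|^2+\ip{\Delta_\tau z}{\Delta_\tau d}
=-\frac{\rho^2}{4}\|\Delta_\tau v\|^2+\frac14\|\Delta_\tau d\|^2.
\]
The function $\Delta_\tau z$ is continuous and vanishes for $t\le0$, and $\int_\rr\|\Delta_\tau d\|^2dt=\tau\rho^2$. Integration gives both inequalities in \eqref{eq:lag}.

3) Let $0<\tau<t$ and $I=[t-\tau,t]$. By \eqref{eq:T}, the mean of $F(z(\cdot))$ over $I$ is $\bar F=T\Delta_\tau z(t)/\tau$. The Poincar\'e--Wirtinger inequality gives
\[
\int_I\|F(z)-\bar F\|^2ds\le\frac{\tau^2K^2}{\pi^2}\int_I\|\dot z\|^2ds.
\]
Since $S$ is nonincreasing, \eqref{eq:lag} and \eqref{eq:Sdot} yield
\[
\tau S(t)\le\int_I\ip{\dot z}{F(z)}\,ds
=\frac{\|\Delta_\tau z(t)\|_T^2}{\tau}+\int_I\ip{\dot z}{F(z)-\bar F}\,ds
\le\frac{\rho^2}{2}+\frac{\tau K}{2\pi}\big(S(t-\tau)-S(t)\big).
\]
With $a=K/(2\pi)$, this reads
\[
(1+a)S(t)\le aS(t-\tau)+\frac{\rho^2}{2\tau}.
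\]
The number $M:=\sup_{t>0}tS(t)$ is finite by \eqref{eq:Sdot}. Choose $\tau=t/(2+2a)$, multiply by $t/(1+a)$, and take the supremum over $t$. We obtain $M\le\frac{2a}{1+2a}M+\rho^2$, so $M\le(1+2a)\rho^2$.
\end{proof}

For a fixed mismatch, the initial storage $S(0)$ can be made arbitrarily large by speeding up a device. Inequality \eqref{eq:decay} shows that at each positive time the storage is nevertheless bounded independently of the speeds.

\subsection{From Integral Estimates to a Peak Bound}
The first inequality in \eqref{eq:lag} limits the contribution of each octave of frequencies to $v(t)$. Inequality \eqref{eq:decay} limits the number of octaves that matter at a given time. The next lemma makes this precise.

\begin{lemma}[\textit{Peak bound}]\label{lem:peak}
Let $v$ take values in a finite-dimensional inner product space. Suppose that $v$ vanishes for $t<0$ and is continuously differentiable on $[0,\infty)$ with integrable derivative. If
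\[
\int_\rr\|\Delta_\tau v\|^2dt\le\tau\quad(\tau>0),\qquad \int_t^\infty\|\dot v\|^2ds\le\frac\Lambda t\quad(t>0),
\]
then
\[
\sup_t\|v(t)\|\le\frac{3+\ln(\pi^3L)}{\pi},\qquad L:=1+\Lambda\ln2.
\]
\end{lemma}
\begin{proof}
Both hypotheses are invariant under rescaling of time, so it suffices to bound $\|v(1)\|$. The distributional derivative of $v$ is a finite measure. Let $\phi(\omega)=v(0)+\int_0^\infty e^{-\jj\omega t}\dot v(t)\,dt$ be its Fourier transform. By Plancherel's theorem, the first hypothesis says that
\[
\frac1{2\pi}\int_\rr\|\phi(\omega)\|^2\,\frac{2-2\cos\omega\tau}{\omega^2}\,d\omega\le\tau.
\]
For $c>0$, multiply by $ce^{-c\tau}$ and integrate over $\tau>0$. This gives the first of the inequalities
\begin{equation}\label{eq:poisson}
\int_\rr\frac{\|\phi\|^2}{\omega^2+c^2}\,d\omega\le\frac\pi c,\qquad
\int_\rr\frac{\|\phi\|}{\omega^2+c^2}\,d\omega\le\frac\pi c=\int_\rr\frac{d\omega}{\omega^2+c^2}.
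\end{equation}
The second follows from the first by the Cauchy--Schwarz inequality.

Let $v_c(t):=\int_{-\infty}^tce^{-c(t-s)}v(s)\,ds$. The function $v-v_c$ is integrable and has Fourier transform $\phi(\omega)/(c+\jj\omega)$. For $0<a<b$, we estimate the three terms of
\[
v=v_a+(v_b-v_a)+(v-v_b).
\]

\emph{Low frequencies.} The first hypothesis with $\tau=1$ gives $\int_0^1\|v\|^2dt\le1$. Hence $\|v_a(1)\|\le a$.

\emph{Middle frequencies.} The function $v_b-v_a$ is continuous, and Fourier inversion gives
\[
\|v_b(1)-v_a(1)\|\le\frac{b-a}{2\pi}\int_\rr\|\phi(\omega)\|\,k(\omega)\,d\omega,
\]
where
\[
k(\omega):=\frac1{\sqrt{(\omega^2+a^2)(\omega^2+b^2)}}=\frac2\pi\int_0^{\pi/2}\frac{d\vartheta}{\omega^2+a^2\cos^2\vartheta+b^2\sin^2\vartheta}.
\]
Thus $k$ is a positive mixture of the kernels in \eqref{eq:poisson}, and so $\int\|\phi\|k\le\int k$. The substitution $\omega\mapsto ab/\omega$ shows that
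\[
\int_\rr k\,d\omega=4\int_0^{\sqrt{ab}}k\,d\omega\le\frac4b\operatorname{arsinh}\sqrt{b/a}\le\frac2b\ln\Big(\frac{4b}{a}+2\Big).
\]
For $x\ge1$ we have $\ln(4x+2)-\ln(4x)\le1/(2x)\le x^{-1}\ln(4x+2)$. Taking $x=b/a$, we conclude that
\[
\|v_b(1)-v_a(1)\|\le\frac1\pi\ln\frac{4b}{a}.
\]

\emph{High frequencies.} Let $q=v-v_b$. By \eqref{eq:poisson}, $\int_\rr\|q\|^2dt\le1/(2b)$. For $t>0$ we have $\dot q=\dot v-bq$, and hence $\frac d{dt}\|q\|^2\le\|\dot v\|^2/(2b)$. Therefore
\[
\|q(1)\|^2\le\|q(s)\|^2+\frac{\Lambda}{2bs},\qquad 0<s\le1.
\]
Averaging over $s\in[1/2,1]$ gives $\|q(1)\|^2\le L/b$.

In total, $\|v(1)\|\le a+\frac1\pi\ln(4b/a)+\sqrt{L/b}$. Choose $a=1/\pi$ and $b=\pi^2L/4$.
\end{proof}

\section{Transient Stability at Arbitrary Device Speeds}\label{sec:main}
\subsection{Stability Test}
The preceding estimates assume that the solution stays in the certified region. The main theorem removes this assumption.

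\begin{theorem}[\textit{Speed-independent transient stability}]\label{th:main}
Suppose that \eqref{eq:sys} satisfies Conditions \ref{con:local} and \ref{con:net}. Let $z^0\in\G$, and suppose that
\begin{equation}\label{eq:test}
B_i(\hat z_i,\lambda\Gamma\rho)\subset\D_i\qquad\text{for every bus }i.
\end{equation}
Then the following hold for every choice of constant speeds $\mu_i>0$.
\begin{enumerate}
\item The solution from $z^0$ exists for all $t\ge0$ and stays in $B(\hat z,\Gamma\rho)$.
\item It converges to an exponentially stable equilibrium $z^*\in B(\hat z,\rho/2)$.
\item For all $t\ge0$,
\begin{equation}\label{eq:bound}
\max\big\{\|z(t)-z^0\|,\ \|z(t)-z^*\|\big\}\le\Big(1.4+\frac{\ln(K+6)}{2\pi}\Big)\rho.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
If $\rho=0$, the solution is constant. Assume $\rho>0$.

\emph{Step 1: confined solutions.} By Lemma \ref{lem:traj}, the signal $v$ of a confined solution satisfies the hypotheses of Lemma \ref{lem:peak} with $\Lambda=2(1+K/\pi)$. For this value,
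\[
\pi^3L=\pi^3(1+2\ln2)+(2\pi^2\ln2)K\le14(K+6).
\]
Since $(3+\ln14)/(2\pi)<0.9$, every confined solution satisfies
\begin{equation}\label{eq:apriori}
\|z(t)-\hat z\|=\frac\rho2\,\|v(t)\|\le\Gamma\rho,\qquad t\ge0.
\end{equation}

\emph{Step 2: continuation in the disturbance.} Since $\D$ is open, \eqref{eq:test} provides $r>\Gamma\rho$ with $B(\hat z,\lambda r)\subset\D$. For $\theta\in[0,1]$, let $z^\theta(\cdot)$ be the solution in $\G$ of
\[
T\dot z=F(z)-(1-\theta)F^0
\]
that starts at the given initial point. This amounts to subtracting a constant from each $f_i$, which changes neither the conditions nor $K$. The new mismatch is $\theta\rho$, and the new center is $\hat z-(1-\theta)F^0/2$.

Let $\Theta$ be the set of $\theta$ for which $z^\theta$ exists and stays in $B(\hat z,r)$ for all $t\ge0$. The solution for $\theta=0$ is constant, so $0\in\Theta$. For $\theta\in\Theta$, \eqref{eq:apriori} gives
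\begin{equation}\label{eq:inner}
\|z^\theta(t)-\hat z\|\le\theta\Gamma\rho+(1-\theta)\rho/2\le\Gamma\rho.
\end{equation}

Take $\theta\in\Theta$ and $\theta'\in[0,1]$. Put $\delta=z^{\theta'}-z^\theta$ and $\epsilon=|\theta'-\theta|\rho$. While $z^{\theta'}$ stays in $B(\hat z,r)$, the points $z^\theta(t)$ and $z^{\theta'}(t)$ are joined in $\G\cap B(\hat z,r)$ through the common initial point. Hence \eqref{eq:mono} applies, and
\[
\tfrac12\tfrac d{dt}\|\delta\|_T^2\le-\|\delta\|^2+\epsilon\|\delta\|.
\]
The right side is negative whenever $\|\delta\|_T>\|T\|^{1/2}\epsilon$. As $\delta(0)=0$, it follows that $\|\delta\|_T\le\|T\|^{1/2}\epsilon$.

Let $\sigma$ be the smallest positive eigenvalue of $T$. All values of $F$ lie in the range of $T$, so \eqref{eq:mono} also gives
\[
\|\delta\|^2\le\big|\ip{\delta}{F(z^{\theta'})-F(z^\theta)}\big|\le\sigma^{-1/2}\|\delta\|_T\,K\|\delta\|.
\]
Thus $\|\delta\|\le c|\theta'-\theta|$, where $c=K\rho\sqrt{\|T\|/\sigma}$ is independent of $t$, $\theta$, and $\theta'$.

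If $c|\theta'-\theta|<r-\Gamma\rho$, then by \eqref{eq:inner} the solution $z^{\theta'}$ never reaches the boundary of $B(\hat z,r)$. It stays in a compact subset of $\G$, and so $\theta'\in\Theta$. Finitely many such steps give $1\in\Theta$. The speeds affect only the number of steps.

Assertion 1) is now \eqref{eq:inner} with $\theta=1$. Assertion 2) follows from Lemma \ref{lem:traj}. Assertion 3) follows because $z^0$ and $z^*$ both lie in $B(\hat z,\rho/2)$.
\end{proof}

\begin{corollary}[\textit{A common region of attraction}]\label{cor:roa}
Let Conditions \ref{con:local} and \ref{con:net} hold, and let $z^*$ be an equilibrium with $B(z^*,\lambda r)\subset\D$. Let $z^0$ be joined to $z^*$ by a path in $\G\cap B(z^*,r)$, and suppose that $(\Gamma+\frac12)\rho\le r$. Then, for every choice of constant speeds, the solution from $z^0$ stays in $B(z^*,r)$ and converges to $z^*$.
\end{corollary}
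\begin{proof}
As in Lemma \ref{lem:traj}, \eqref{eq:mono} gives $\|z^*-\hat z\|\le\rho/2$. Hence $B(\hat z,\lambda\Gamma\rho)\subset B(z^*,\lambda r)$ and $B(\hat z,\Gamma\rho)\subset B(z^*,r)$, and Theorem \ref{th:main} applies. The limit is an equilibrium joined to $z^*$ in $\G\cap B(z^*,r)$. By \eqref{eq:mono}, it equals $z^*$.
\end{proof}

\subsection{Discussion}
Once the certificate is available, test \eqref{eq:test} requires the buses to agree on one sum, $\rho^2$, and one maximum, $K$. Each bus then checks one ball whose center it computes from its own state and input. There is no minimization over the boundary of $\G$. The existence of an equilibrium and the nonsingularity of the algebraic equations, which are assumed in \cite{partI}, follow here from the hypotheses.

The factor in \eqref{eq:bound} is below $3$ for all $K\le10^4$ and does not involve the number of buses. The mismatch $\rho$ is a root sum of squares, so it does grow when many buses are disturbed at once.

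\begin{remark}[\textit{Separate speeds within a device}]
The proofs are unchanged if $\mu_i$ is replaced by an invertible matrix $M_i$ such that $P_iM_i^{-1}$ is symmetric positive definite. One uses $P_iM_i^{-1}$ in the definition of $T_i$ and sets $S=\|\dot z\|_T^2$. In particular, if $P_i$ is diagonal, each state of the device may have its own time constant.
\end{remark}

\begin{remark}[\textit{The speeds must be constant}]\label{rem:switch}
Take two scalar devices with $f_i=-x_i+u_i$ and $h_i=x_i$, coupled by $u_1=2y_2$ and $u_2=-2y_1$. Both conditions hold with $P_i=1$, $Q_i=\operatorname{diag}(\frac12,\frac18)$, and $w_i=2\eta_i\upsilon_i+\frac14\eta_i^2-\upsilon_i^2$. Let $(\mu_1,\mu_2)$ alternate between $(m,1/m)$ and $(1/m,m)$ on intervals of unit length. As $m\to\infty$, the map over one period tends to $(x_1,x_2)\mapsto(2x_2,-4x_2)$. The switched system is therefore unstable for large $m$. Consequently, no Lyapunov function common to all speeds can establish Theorem \ref{th:main}.
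\end{remark}

\section{Sharpness and the Role of the Certificate}\label{sec:lower}
\subsection{Optimality of the Logarithmic Bound}
The extremal system is one source connected in parallel to many resonators that differ only in rating and speed. It imitates a radial transmission line, in which a step focused on the axis returns with a logarithmic peak.

\begin{theorem}[\textit{Sharp constant}]\label{th:sharp}
There is an absolute constant $c_0$ with the following property. For every $K\ge4$, there is a system \eqref{eq:sys} with affine $f_i$ and $h_i$ that satisfies Conditions \ref{con:local} and \ref{con:net} globally with $\|DF\|\le K$, and an initial point with $\rho=1$, such that
\[
\|z(2)-z^0\|\ge\frac{\ln K}{2\pi}-c_0.
\]
\end{theorem}
\begin{proof}
Let $n=\lfloor K/2\rfloor$. For $k\ge1$, put $\omega_k=\pi(k-\frac14)$ and $c_k=2/(n\omega_k)$. Let $J$ be the planar rotation through a right angle, and let $e_1=\col(1,0)$. All ports are scalar. The devices are
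\[
\begin{aligned}
f_0&=1-x_0+u_0,& h_0&=x_0+u_0/n^2,& \mu_0&=n,\\
f_k&=-x_k+nJx_k+ne_1u_k,\quad & h_k&=c_k(ne_1^\T x_k+u_k),\quad & \mu_k&=\omega_k/n,\qquad 1\le k\le n.
\end{aligned}
\]
The network is $u_k=y_0$ for $k\ge1$ and $u_0=-\sum_{k\ge1}y_k$.

With $w_i=2\eta_i\upsilon_i$, both conditions hold with equality for
\[
P_0=1,\quad Q_0=\operatorname{diag}(1,n^{-2}),\qquad P_k=c_kI_2,\quad Q_k=c_kI_3.
\]
We have $\|DF_0\|=\sqrt{1+n^2}$ and $\|DF_k\|=\sqrt{1+2n^2}$, and both are at most $K$. Take $z^0=0$. Then $\rho=1$ and $\|z(t)\|\ge|x_0(t)|$.

The Laplace transform of $x_0$ is $H(s)/s$, where
\[
H=\frac1{1+s/n+\tilde Y},\qquad \tilde Y=\frac{Y}{1+Y/n^2},\qquad
Y(s)=\sum_{k=1}^n\Big(c_k+\frac1{s+\mu_k-\jj\omega_k}+\frac1{s+\mu_k+\jj\omega_k}\Big).
\]
For $\operatorname{Re}s>0$, both $Y$ and $\tilde Y$ have positive real part. Hence $|H|\le1$, $|\tilde Y|\le|Y|$, and $|\tilde Y-Y|\le|Y|^2/n^2$. From now on, $s=1+\jj\omega$ and all implied constants are absolute. Laplace inversion gives
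\begin{equation}\label{eq:brom}
x_0(2)=\frac1\pi\operatorname{Re}\int_0^\infty\frac{e^{2s}H(s)}{s}\,d\omega.
\end{equation}
The ranges $[0,1]$ and $[n,8n]$ contribute $O(1)$ because $|H|\le1$. For $\omega\ge8n$ we have $|Y|\le2$ and so $|H|\le2n/\omega$. This range also contributes $O(1)$.

Let $1\le\omega\le n$, and put $\epsilon(\omega)=1/\omega+(\omega+\ln n)/n$. We modify $Y$ in four steps, each of which changes it by $O(\epsilon)$.
\begin{enumerate}[label=(\alph*)]
\item Delete the constants $c_k$. Their sum is $O((\ln n)/n)$.
\item Delete $\mu_k$ from the denominators. Since $\omega_k\le\omega+|\omega-\omega_k|$, the change is at most
\[
\frac2n\sum_{k=1}^n\frac{\omega_k}{1+(\omega-\omega_k)^2}=O\Big(\frac{\omega+\ln n}{n}\Big).
\]
\item Add the terms $2s/(s^2+\omega_k^2)$ for $k>n$. Here $|s|\le\omega_k/2$, so their sum is $O(\omega/n)$.
\item Replace each $1/(s+\jj\omega_k)$ by $1/(s+\jj\omega_k-\jj\pi/2)$. The change is at most $\frac\pi2\sum_{k\ge1}(\omega+\omega_k-\frac\pi2)^{-2}=O(1/\omega)$.
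\end{enumerate}
With $p=s-\jj\pi/4$, the result is the partial fraction expansion
\[
\sum_{k\ge1}\Big(\frac1{p-\jj\pi(k-\frac12)}+\frac1{p+\jj\pi(k-\frac12)}\Big)=\tanh p.
\]

On the line $\operatorname{Re}p=1$, the function $\tanh p$ is bounded and has positive real part. Hence $Y=O(1)$ and $s/n+\tilde Y=\tanh p+O(\epsilon)$. Therefore
\[
H(s)=\frac1{1+\tanh p}+O(\epsilon)=\frac12+\frac{\jj}{2}e^{-2s}+O(\epsilon).
\]
We have $\int_1^n\epsilon(\omega)\,d\omega/\omega=O(1)$, and integration by parts gives $\int_1^ne^{2s}\,d\omega/s=O(1)$. Thus \eqref{eq:brom} becomes
\[
x_0(2)=\frac1{2\pi}\int_1^n\frac{\omega}{1+\omega^2}\,d\omega+O(1)=\frac{\ln K}{2\pi}+O(1).\qedhere
\]
\end{proof}

\subsection{General LDD Certificates}
Condition \ref{con:local} constrains every direction $\xi_i$. The definition of LDD constrains only the direction in which the device actually moves, and it allows general storage functions. The following is \cite[Definitions 1 and 2]{partI} with quadratic comparison functions and an added input margin.

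\begin{condition}[\textit{LDD with quadratic bounds}]\label{con:ldd}
There are $\alpha,\beta,\gamma>0$ and continuously differentiable functions $S_i$ such that, on $\D_i$,
\[
\alpha|f_i|^2\le S_i\le\beta|f_i|^2,\qquad DS_i\,\zeta_i\le w_i(\eta_i,Dh_i\,\zeta_i)-\gamma|\zeta_i|^2
\]
for every $\zeta_i$ of the form $\col(f_i(z_i),\eta_i)$. At a static bus, $S_i=0$ and $\zeta_i=\eta_i$.
\end{condition}

Condition \ref{con:local} implies Condition \ref{con:ldd} with $S_i=f_i^\T P_if_i$. The next theorem shows that the weaker condition gives no speed-independent bound proportional to the mismatch.

\begin{theorem}[\textit{The square-root loss is real}]\label{th:ldd}
Let $\kappa=\max_i\mu_i/\min_i\mu_i$.
\begin{enumerate}
\item Under Conditions \ref{con:net} and \ref{con:ldd}, every continuously differentiable solution in $\G$ satisfies
\[
|z(t)-z^0|\le\frac{2\beta}{\gamma}\sqrt\kappa\,|f(z^0)|.
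\]
\item For every $\varepsilon>0$, there are a number $R>1$ and a smooth, globally Lipschitz device that satisfies Condition \ref{con:ldd} globally, with the following property. For each $N\ge2$, a cascade of $N$ copies satisfies Condition \ref{con:net} and has a unique equilibrium. For suitable speeds with $\kappa=(R+1)^{N-1}$, it has a solution with
\[
\sup_{t\ge0}|z(t)-z^0|\ge\tfrac12\,\kappa^{1/2-\varepsilon}\,|f(z^0)|,
\]
where $|f(z^0)|>0$ does not depend on $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Let $S=\sum_i\mu_iS_i$. At a dynamic bus, apply Condition \ref{con:ldd} with $\eta_i=\dot u_i/\mu_i$ and multiply by $\mu_i^2$. At a static bus, take $\eta_i=\dot u_i$. Summing gives $\dot S\le-\gamma|\dot z|^2$. Also $S\le\beta|\dot z|^2/\min_i\mu_i$. While $S>0$, it follows that
\[
-\frac d{dt}\sqrt S\ge\frac\gamma2\sqrt{\frac{\min_i\mu_i}{\beta}}\;|\dot z|.
\]
If $S$ reaches zero, the solution is constant afterward. Integrate, and use $S(0)\le\beta\max_i\mu_i\,|f(z^0)|^2$.

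2) \emph{The device.} Choose a smooth function $\psi$ with $\psi=0$ on $(-\infty,0]$, $0\le\psi'\le1$, and $\psi'=1$ on $[1,\infty)$. Then $(s-1)_+\le\psi(s)\le s_+$. Fix $R\ge250^2$. The device has state $(a,b,y)$, scalar input $u$, and output $y$. With $\delta:=u-a$, its equations at unit speed are
\begin{equation}\label{eq:detector}
\dot a=\delta,\qquad \dot b=\psi(\delta-b)-\frac bR,\qquad \dot y=\frac{b}{\sqrt{2R}}-\frac yR.
\end{equation}
The state $b$ acts as a peak detector, which charges quickly and discharges slowly.

Take $S_i=\delta^2+b^2+2y^2/R$ and $w_i=2\eta_i^2-2\upsilon_i^2$. For all real $b$ and $\delta$, we have $b\,\psi(\delta-b)\le\delta^2/4$. Hence
\[
\frac d{dt}\delta^2\le\dot u^2-\delta^2,\qquad
\frac d{dt}b^2\le\frac{\delta^2}2-\frac{2b^2}R,\qquad
\frac d{dt}\frac{2y^2}R=\frac{b^2}R-\frac{2y^2}{R^2}-2\dot y^2.
\]
Adding these gives
\[
\dot S_i\le w_i(\dot u,\dot y)-\dot u^2-\frac{\delta^2}2-\frac{b^2}R-\frac{2y^2}{R^2}.
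\]
To obtain Condition \ref{con:ldd}, it remains to show that $|f_i|$ and $|(\delta,b,y)|$ are comparable, with constants depending only on $R$. The upper bound on $|f_i|$ is clear. Conversely, $|\delta|\le|f_i|$. The inequality $b^2/R\le\delta^2/4+|b|\,|\dot b|$ then bounds $|b|$ by a multiple of $|f_i|$, and the last equation in \eqref{eq:detector} bounds $|y|$.

\emph{The cascade.} Set $u_1=0$ and $u_{k+1}=y_k$. On the network, the supply rates sum to $-2\upsilon_N^2$, so Condition \ref{con:net} holds. The only equilibrium is the origin. Let $\mu_k=(R+1)^{1-k}$. Start from $a_1=-100$, with all other states zero. Then $|f(z^0)|$ is independent of $N$ and is at most $200$.

Adding $100$ to both $u_1$ and $a_1$ leaves $\delta_1$ unchanged. We may therefore regard every device as starting from zero, with the first one driven by the constant input $100$. In its own time $\tau=\mu_kt$, device $k$ obeys \eqref{eq:detector}. Let $A_k$ be the mean of its input over $0\le\tau\le1$, so that $A_1=100$.

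Suppose that $A_k\ge100$, and drop the index $k$ from the states. Both $b$ and $y$ are nonnegative. Since $u(\tau)=\delta(\tau)+\int_0^\tau\delta$, we have $A_k\le2\int_0^1\delta_+\,d\tau$. Also $db/d\tau\ge\delta_+-2b-1$. Hence
\[
b(1)\ge\frac{A_k}{2e^2}-\frac12\ge\frac{A_k}{20}.
\]
For $\tau\ge1$ we have $b(\tau)\ge b(1)e^{-(\tau-1)/R}$, and so
\[
y(\tau)\ge\frac{b(1)}{\sqrt{2R}}\,(\tau-1)\,e^{-(\tau-1)/R}.
\]
One time unit of device $k+1$ equals $R+1$ time units of device $k$. Therefore
\[
A_{k+1}=\frac1{R+1}\int_0^{R+1}y\,d\tau\ge\frac{b(1)}{\sqrt{2R}}\cdot\frac{R^2(1-2/e)}{R+1}\ge\frac{\sqrt R}{250}\,A_k\ge100.
\]
By induction,
\[
\sup_tu_N(t)\ge A_N\ge100\,\kappa^\nu,\qquad \nu=\frac{\ln(\sqrt R/250)}{\ln(R+1)},
\]
while $u_N(0)=0$. Since $\nu\to1/2$ as $R\to\infty$, a large enough $R$ gives the claim.
\end{proof}

\section{An Illustrative Example}\label{sec:ex}
\subsection{Settings}
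We use an idealized model in which all constants can be checked by hand. Identify $DQ$ vectors with complex numbers. Bus $i$ regulates an internal voltage $x_i$ toward a reference phasor $E_i$, feeds a constant power load $s_i$ with $|s_i|\le1$, and connects to the network through a small resistance. In per unit,
\[
\dot x_i=\mu_i\big(10(E_i-x_i)-\bar s_i/\bar x_i+u_i\big),\qquad y_i=x_i+0.01u_i.
\]
Here $y_i$ is the bus voltage and $-u_i$ is the injected current. The network is any passive admittance matrix, with any number of buses.

Take $\D_i=\{|x_i|>1/2\}$. On this set, the derivative of the load current has norm less than $4$. Both conditions therefore hold with
\[
w_i=2\eta_i^\T\upsilon_i,\qquad P_i=I_2,\qquad Q_i=\operatorname{blkdiag}(6I_2,\,0.01I_2).
\]
We have $\lambda=1$ and $\rho=|f(z^0)|/\sqrt6$. Since $\|DF\|^2\le(14^2/6+100)/6<25$, we may take $K=5$. Then $\Gamma+\frac12<1.79$.

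\subsection{Transient Stability Analysis}
Let $z^*$ be an equilibrium with $|x_i^*|\ge1$ at every bus. Then $B(z^*,1.2)\subset\D$, because $1.2/\sqrt6<1/2$. The algebraic equations are linear, so $\G\cap B(z^*,1.2)$ is convex. By Corollary \ref{cor:roa}, every $z^0$ in this set with
\begin{equation}\label{eq:ours}
|f(z^0)|\le1.6
\end{equation}
is attracted to $z^*$, whatever the constant speeds are.

For comparison, consider two buses joined by an impedance $Z\ne0$ with $\operatorname{Re}Z\ge0$. Let $s_1=0$, $E_1=1$, $s_2=1$, and $E_2=1.1$, so that $x^*=(1,1)$ is an equilibrium. Let $\mu_1=\kappa\mu_2$. With the same certificate, the test of \cite[Theorem 4]{partI} requires $S(z^0)<\bar l$, where $\bar l$ is the least value of $S$ on the boundary of $\G$.

One boundary point is
\[
x_2=\tfrac12,\qquad u_2=-u_1=\frac{0.5}{Z+0.12},\qquad x_1=1-\frac{u_2}{10}.
\]
At this point $f_1=0$ and $|f_2|=|4+u_2|<9$, so $\bar l<81\mu_2$. The sublevel-set test thus accepts only states with
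\[
|f_1(z_1^0)|<9/\sqrt\kappa.
\]
For a millisecond device next to a ten-second device, $\kappa=10^4$ and this limit is $0.09$, compared with $1.6$ in \eqref{eq:ours}. When the speeds are comparable, the sublevel-set test may be the better of the two. Both can be run from one certificate.

\section{Concluding Remarks}\label{sec:end}
A strict Krasovskii-type certificate bounds nonlinear transients uniformly over all constant device speeds, provided that the local regions contain the balls in \eqref{eq:test}. The worst-case excursion per unit mismatch is $\frac1{2\pi}\ln K+O(1)$. The LDD inequality alone gives a much weaker guarantee: even with quadratic bounds, excursions can grow almost like the square root of the speed ratio.

We have not determined the best additive constant in \eqref{eq:bound}. We also do not know whether the factor $\sqrt{K+1}$ in \eqref{eq:lambda} is necessary; it affects the required size of the local regions but not the excursion bound. The performance of the test on benchmark systems remains to be studied.

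\end{document}
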